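\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{defn}{Definition}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\xs}{\mathbf{x}^{*}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Designing a Unique Minimax Strategy\\ with Limited Control Is NP-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study a system designer who wants a given mixed strategy to be her opponent's only minimax strategy in a two-player zero-sum game. Dinh, Bishop and Tran-Thanh solved this problem for a designer who chooses the whole payoff matrix, and left open the cases in which her control is limited or costly. We show that if each payoff must lie in a given interval, then deciding whether a suitable matrix exists is NP-complete. This holds even when the target is a fair coin over two actions and the designer may move each entry of a matrix of polynomially bounded integers by at most one. The difficulty lies in choosing a single number: once the value of the game is prescribed, we characterise the feasible instances and solve them in polynomial time.
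We then consider modifying a given matrix at minimum entrywise $\ell_p$ cost. For $p=\infty$ the problem is NP-hard but has an approximation scheme, and for every finite $p\ge1$ it is NP-hard to approximate within any constant factor. Finally, we show that if the minimax strategies only need to be close to the target, then it is NP-hard to approximate the minimum cost within any factor, for every $p$.
\end{abstract}

\section{Introduction}

We consider the system design problem of Dinh, Bishop and Tran-Thanh~\cite{dinh2020}. The column player of a repeated zero-sum game wants the row player, who is a no-regret learner, to adopt a target strategy $\xs$. Their solution has two steps. The designer first builds a payoff matrix in which $\xs$ is the only minimax strategy of the row player. She then plays the LRCA algorithm~\cite{dinh2021}, which brings any learner with a certain stability property close to that strategy.

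The first step is given by a closed formula, but it sets every entry of the matrix. In the applications which motivate the problem, a game is usually in place before the designer arrives. A defender can harden or disguise a site only to some degree. The operator of a shared resource can adjust some tariffs and not others, and pays for each adjustment. The conclusion of~\cite{dinh2020} accordingly raises two further problems.

\textbf{Limited control}. Suppose that each payoff can be chosen only from an interval, which may be a single point. A suitable matrix then need not exist. With full control, the only obstruction is the one found by Bohnenblust, Karlin and Shapley~\cite{bks}: the designer needs at least as many actions as the target uses. What replaces this condition, and can it be checked efficiently?

\textbf{Costly modification}. Suppose instead that the designer pays for the distance between her matrix and a ground truth matrix. Whether the cheapest suitable matrix can be found efficiently is posed as an open question in~\cite{dinh2020}. Wu \emph{et al.}~\cite{wu2024} have since given an efficient algorithm for the variant in which the strategies of \emph{both} players are prescribed. However, a distinctive feature of~\cite{dinh2020} is that the designer's own strategy is left free. We shall see that this freedom makes both problems intractable.

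\subsection{Main Contributions}

We answer the two questions as follows.

1. For interval constraints and a \emph{prescribed value} of the game, we give a necessary and sufficient condition for a suitable matrix to exist, and a polynomial-time algorithm which finds one (Theorem~\ref{thm:value}). The condition combines a linear system with a family of rank inequalities, which reduces to the condition of~\cite{bks} under full control.

2. Our main result is that the problem becomes NP-complete when the value is left free (Theorem~\ref{thm:main}). It is hard even when the target is $(\frac12,\frac12,0,\dots,0)$, all data are polynomially bounded integers, and only two rows can be changed. The number two is optimal: the problem is polynomial for pure targets and for control over one row (Claim~\ref{claim:onerow}).

3. We answer the open question on costs in the negative for every entrywise $\ell_p$ norm, unless $\mathrm{P}=\mathrm{NP}$. For $p=\infty$ the minimum cost is NP-hard to compute, but it can be achieved up to a factor $1+\epsilon$ and an exponentially small additive term (Theorem~\ref{thm:infty}). For each finite $p\ge 1$ and each $\epsilon>0$, it is NP-hard to approximate within $2^{\log^{1-\epsilon}(nm)}$ in $n\times m$ games (Theorem~\ref{thm:lp}).

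4. The designer in~\cite{dinh2020} only needs the learner to end in a $\delta$-neighbourhood of $\xs$, so it is natural to relax the design step in the same way. We show that this makes approximation harder. For inverse-polynomial $\delta$, no approximation factor is possible in any $\ell_p$ norm unless $\mathrm{P}=\mathrm{NP}$ (Theorem~\ref{thm:delta}).

\subsection{Related Work}

Games with a prescribed unique solution go back to~\cite{bks}, and the construction in~\cite{dinh2020} rests on Mangasarian's uniqueness criterion for linear programs~\cite{mangasarian}. The closest later work is that of Wu \emph{et al.}~\cite{wu2024}. They install a given pair of strategies as the unique equilibrium, at nearly minimum convex cost, by solving a convex program and perturbing its solution to obtain a rank condition. We also perturb to obtain full rank. Under limited control, though, a suitable perturbation may not exist, and we use Rado's theorem~\cite{rado} to decide whether it does. Han \emph{et al.}~\cite{han2026} give efficient algorithms for installing a pure profile with payoffs from a finite set. Other work influences players through promised or repeated payments~\cite{monderer,zhang}.

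Brill, Freeman and Conitzer~\cite{brill} study a designer who completes a partially specified zero-sum game. They prove that it is NP-hard to decide whether a given action can be played in some equilibrium. Their reductions use finite payoff sets, or intervals whose entries are coupled by symmetry, and they encode the hard choice in the support of the equilibrium. In our problem the entries vary independently over intervals, and the row player's entire strategy is given.

In interval linear programming, Rada, Hlad\'ik and Garajov\'a~\cite{rada} ask whether a given point is optimal for some choice of the data. They show that this is NP-hard in the presence of interval equations and polynomial for interval inequalities. They do not require uniqueness. We borrow their linearisation, which comes from disjunctive programming, for the linear part of Theorem~\ref{thm:value}. In the linear program of a game, a point consists of a strategy and a value, and Theorem~\ref{thm:main} concerns the effect of leaving just this last coordinate unspecified.

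Our main reduction uses an idea of Matsui~\cite{matsui}, who showed that a single product of two linear functions can encode an NP-hard problem; see also~\cite{pardalos}. Lemma~\ref{lem:matsui} is a version of his construction which tolerates errors. What we add is a game in which the value creates such a product, using only small integer payoffs. Theorem~\ref{thm:lp} relies on a hardness result of Dinur and Safra~\cite{dinur}.

\section{Preliminaries}

A zero-sum game is given by a matrix $A\in\R^{n\times m}$ with columns $A_1,\dots,A_m$. The row player chooses $\x\in\Delta_n$, the column player chooses $\y\in\Delta_m$, and the row player pays $\x^TA\y$. The value of the game and the row player's minimax strategies are given by the linear program
\begin{equation}\label{eq:lp}
\min_{v,\,\x}\ v\qquad\text{s.t.}\qquad \ip{\x}{A_j}\le v\quad\forall j\in[m],\qquad \x\in\Delta_n .
\end{equation}
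Column $j$ is \emph{tight} at $(\x,v)$ if $\ip{\x}{A_j}=v$. We use the classical strict complementarity theorem~\cite{bks,goldman}: every game has a pair of minimax strategies in which an action has positive probability exactly when it is a best response to the other player's strategy.

An affine function on a simplex is the average of its values at the vertices. We may therefore specify a row of a matrix by giving its payoff as an affine function of $\y$, and a column by giving its payoff as an affine function of $\x$. We write $\one$ for the all-ones vector, $a_I$ for the restriction of a vector $a$ to the coordinates in $I$, and $\|A\|_p$ for the $\ell_p$ norm of the list of entries of $A$. All inputs to algorithms are rational.

\section{Problem Setting}

The designer is given a target $\xs\in\Delta_n$. Throughout, $I$ denotes its support and $k=|I|$.

\begin{defn}
A matrix $A$ \emph{implements} $\xs$ if $\xs$ is the only minimax strategy of the row player in $A$. It implements $\xs$ \emph{at value $v$} if, in addition, the value of $A$ is $v$.
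\end{defn}

\begin{defn}
In the \emph{limited control problem} we are given $\xs$ and matrices $L\le U$. We must decide whether some real matrix $A$ with $L\le A\le U$ implements $\xs$. Entry $(i,j)$ is \emph{controllable} if $L_{ij}<U_{ij}$.
\end{defn}

\begin{defn}
In the \emph{modification problem} we are given $\xs$ and a ground truth matrix $A^0$ with $m\ge k$ columns. For $1\le p\le\infty$, the minimum cost is
\[
\OPT_p=\inf\{\|A-A^0\|_p : A\text{ implements }\xs\}.
\]
\end{defn}

The infimum need not be attained, since a tie between minimax strategies can sometimes be broken at arbitrarily small cost.

Section~\ref{sec:value} solves the limited control problem when the value is prescribed, and Section~\ref{sec:free} treats the problem as defined above. Section~\ref{sec:cost} turns to costs.

\section{Designing Games with a Prescribed Value}\label{sec:value}

We begin with two standard facts about uniqueness, in the form that we need. Let
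\[
H=\{a\in\R^I:\ip{\xs_I}{a}=0\},
\]
a space of dimension $k-1$. If column $j$ is tight at $(\xs,v)$, then $(A_j-v\one)_I\in H$.

\begin{lemma}\label{lem:unique}
A matrix $A$ implements $\xs$ at value $v$ if and only if there is $\y\in\Delta_m$, with support $J$, such that
\begin{itemize}
\item[(a)] $\ip{\xs}{A_j}\le v$ for all $j$, with equality for $j\in J$;
\item[(b)] $(A\y)_i=v$ for $i\in I$, and $(A\y)_i>v$ for $i\notin I$;
\item[(c)] the vectors $(A_j-v\one)_I$, $j\in J$, span $H$.
\end{itemize}
In that case $J$ can be taken to be the set of all tight columns.
\end{lemma}

\begin{proof}
Conditions (a) and (b) show that $(\xs,\y)$ is a minimax pair with value $v$. Let $\x$ be any minimax strategy. By (b) it is supported in $I$, and every column in $J$ is tight at $(\x,v)$. By (c), $\x_I$ is then orthogonal to $H$, so $\x=\xs$.

Conversely, suppose that $A$ implements $\xs$ at value $v$. Strict complementarity gives (a) and (b), with $J$ the set of tight columns. If (c) fails, the orthogonal complement of the span in $\R^I$ has dimension at least two. It then contains some $d\ne0$ whose entries sum to zero, and $\xs+\tau d$ is another minimax strategy for small $\tau>0$.
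\end{proof}

\begin{lemma}\label{lem:robust}
Let $A$ implement $\xs$ at value $v$, and let $J$ be its set of tight columns.
\begin{itemize}
\item[(i)] If $A'\ge A$ and $\ip{\xs}{A'_j}\le v$ for all $j$, then $A'$ implements $\xs$ at value $v$.
\item[(ii)] If $A'$ is close enough to $A$, and $\ip{\xs}{A'_j}\le v'$ for all $j$ with equality on $J$, then $A'$ implements $\xs$ at value $v'$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (i) holds because every $\x\ne\xs$ still pays more than $v$ against some column. For (ii), let $T$ be the set of unit vectors $d$ with $\ip{d}{\one}=0$ and $d_i\ge0$ for $i\notin I$. Uniqueness gives $\max_{j\in J}\ip{d}{A_j}>0$ for every $d\in T$. Since $T$ is compact, the same holds for $A'$. For each strategy $\x\ne\xs$, the vector $\x-\xs$ is a positive multiple of an element of $T$, so $\max_{j\in J}\ip{\x}{A'_j}>v'$.
\end{proof}

The designer must now choose each column so that (b) and (c) hold together. Condition (b) can be made linear. For condition (c) we use the following theorem.

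\begin{theorem}[Rado~\cite{rado}, Edmonds~\cite{edmonds}]\label{thm:rado}
Let $V_1,\dots,V_r$ be subspaces of $\R^k$. The largest rank of a family $z_1\in V_1,\dots,z_r\in V_r$ equals
\[
\min_{S\subseteq[r]}\Big(|S|+\dim\sum_{j\notin S}V_j\Big).
\]
Given rational bases of the subspaces, a family of largest rank can be found in polynomial time by matroid intersection.
\end{theorem}

Fix $L$, $U$ and $v$. The columns which the designer can make tight are
\[
J(v)=\{j:\ip{\xs}{L_j}\le v\le\ip{\xs}{U_j}\}.
\]
For $j\in J(v)$, define
\[
K_j=\{a: L_j\le a\le U_j,\ \ip{\xs}{a}=v\},\qquad
V_j=\operatorname{span}\{(a-v\one)_I:a\in K_j\}\subseteq H .
\]

\begin{theorem}\label{thm:value}
Write $J=J(v)$. Some $A$ with $L\le A\le U$ implements $\xs$ at value $v$ if and only if the following conditions hold.
\begin{itemize}
\item[(C1)] $\ip{\xs}{L_j}\le v$ for all $j\in[m]$.
\item[(C2)] There are a strategy $\y$ with support $J$ and points $a_j$ in the relative interior of $K_j$ such that $\sum_{j\in J}\y_ja_j$ equals $v$ in the coordinates in $I$ and exceeds $v$ in all others.
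\item[(C3)] $|S|+\dim\sum_{j\in J\setminus S}V_j\ge k$ for every nonempty $S\subseteq J$.
\end{itemize}
These conditions can be tested, and a matrix found when they hold, in polynomial time.
\end{theorem}

\begin{proof}
We first prove necessity. Let $A$ be such a matrix. Then (C1) is clear. By Lemma~\ref{lem:robust}(i), we may raise columns towards $U$ until the tight columns are exactly those in $J$. By Lemma~\ref{lem:robust}(ii), we may then move each of them slightly into the relative interior of $K_j$. Lemma~\ref{lem:unique} now gives (C2). It also shows that the vectors $(A_j-v\one)_I\in V_j$ span $H$ and satisfy a linear relation in which every coefficient is positive. Deleting one of them therefore leaves the rank equal to $k-1$, and each further deletion lowers it by at most one. This gives (C3).

For sufficiency, we first find vectors
\begin{equation}\label{eq:z}
z_j\in V_j\quad(j\in J)\qquad\text{with}\qquad \sum_{j\in J}z_j=0,\qquad \operatorname{span}\{z_j:j\in J\}=H .
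\end{equation}
Fix $l\in J$. By Theorem~\ref{thm:rado} and (C3) for the sets $S$ containing $l$, there is a tuple $(z_j)$ whose members other than $z_l$ span $H$. This property is certified by a nonzero minor, and a product of nonzero polynomials on $\prod_jV_j$ is nonzero. Hence a single tuple has the property for all $l$. Each of its members lies in the span of the others. The space of linear relations among them thus lies in no coordinate hyperplane, so some relation has all its coefficients nonzero. Multiplying each $z_j$ by its coefficient gives (\ref{eq:z}).

Now take $\y$ and $a_j$ from (C2). Let $W_j$ be the span of $\{(1,a):a\in K_j\}$. The linear map $\pi(t,u)=(u-tv\one)_I$ sends $W_j$ onto $V_j$, so we can choose $\zeta_j\in W_j$ with $\pi(\zeta_j)=z_j$. Since $\y_j>0$ and $a_j$ is in the relative interior of $K_j$, for all small $\tau$ we can write
\[
(\y_j,\ \y_ja_j)+\tau\zeta_j=(\y'_j,\ \y'_ja'_j)\qquad\text{with }\y'_j>0\text{ and }a'_j\in K_j .
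\]
Applying $\pi$, we obtain
\begin{equation}\label{eq:perturbed}
\y'_j(a'_j-v\one)_I=\y_j(a_j-v\one)_I+\tau z_j .
\end{equation}
The vectors (\ref{eq:perturbed}) sum to zero. They also span $H$ for all but at most $k-1$ values of $\tau$. Indeed, choose indices for which the $z_j$ form a basis of $H$; the corresponding determinant is a polynomial in $\tau$ of degree exactly $k-1$. The coordinates of $\sum_j\y'_j(a'_j-v\one)$ outside $I$ remain positive for small $\tau$. Set $A_j=a'_j$ for $j\in J$ and $A_j=L_j$ otherwise. After normalising $\y'$, all conditions of Lemma~\ref{lem:unique} hold.

It remains to bound the running time. The relative interior of $K_j$ is described by linear equations and strict inequalities. As in~\cite{rada}, the substitution $u_j=\y_ja_j$ turns (C2) into a system of linear equations and strict inequalities in $(\y_j,u_j)_{j\in J}$, which is solved by linear programming. Condition (C3) takes $|J|$ applications of Theorem~\ref{thm:rado}.

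To construct $A$, we make each of the three generic choices above along a polynomial curve. For the tuple $(z_j)$, we interpolate the $|J|$ tuples given by Theorem~\ref{thm:rado}. For the relation, we use $\sum_r\tau^r\lambda_r$, where the $\lambda_r$ form a basis of all relations. The last choice is that of $\tau$ in (\ref{eq:perturbed}). In each case only polynomially many parameter values are bad, so trying polynomially many small rationals succeeds.
\end{proof}

Under full control, say $-1\le A_{ij}\le1$ with $v=0$, condition (C2) holds with $a_j=0$ and every $V_j$ equals $H$. The only nontrivial inequality in (C3) is then the one for $S=[m]$, which reads $m\ge k$. This recovers the condition of~\cite{bks} used in~\cite{dinh2020}.

\section{Designing Games with a Free Value}\label{sec:free}

Theorem~\ref{thm:value} reduces the limited control problem to a search over the single number $v$. Call the $2m$ numbers $\ip{\xs}{L_j}$ and $\ip{\xs}{U_j}$ \emph{breakpoints}. They divide the line into at most $4m+1$ points and open intervals, and on each of these pieces both $J(v)$ and the truth of (C1) are constant. A natural approach is to solve one linear program per piece. This works in the following case.

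\begin{claim}\label{claim:onerow}
If at most one row in $I$ contains controllable entries, then the limited control problem can be solved in polynomial time.
\end{claim}

\begin{proof}
Choose $r\in I$ so that the rows in $I'=I\setminus\{r\}$ are fixed, and consider a piece on which (C1) holds. By Lemma~\ref{lem:robust}(i), we may set the rows outside $I$ to their upper bounds and make every column in $J=J(v)$ tight. We apply Lemma~\ref{lem:unique} with support $J$. The equation in (b) for row $r$ follows from the other equations and tightness, and the remaining conditions in (b) are linear in $(\y,v)$.

Since $H$ projects isomorphically onto $\R^{I'}$, condition (c) says that the rows $(A_{ij}-v)_{j\in J}$, $i\in I'$, are linearly independent. Given (b), these rows are orthogonal to $\y_J$, whereas $\one$ is not. Thus (c) is equivalent to the independence of the rows $(A_{ij})_{j\in J}$, $i\in I'$, together with $\one$. This does not depend on $v$.
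\end{proof}

Two controllable rows already make the search intractable.

\begin{theorem}\label{thm:main}
The limited control problem is NP-complete. Moreover, given $\xs=(\frac12,\frac12,0,\dots,0)$ and a matrix $A^0$ of polynomially bounded integers, it is NP-hard to distinguish between the following cases:
\begin{itemize}
\item[(i)] some $A$ with $\|A-A^0\|_\infty<1$ implements $\xs$;
\item[(ii)] no $A$ with $\|A-A^0\|_\infty\le1$ implements $\xs$.
\end{itemize}
For this target, the limited control problem remains NP-hard when $L$ and $U$ have polynomially bounded integer entries and differ only in the first two rows.
\end{theorem}

The idea is as follows. Making a column tight uses part of the designer's freedom in that column, and only the remainder can be used to keep the row player indifferent between the first two rows. As $v$ grows, this remainder increases in some columns and decreases in others. Averaging over $\y$ produces a product of $v$ with a linear function of $\y$. The other rows bound both factors by multiples of one quantity $s$, so that the designer faces an inequality of the form $w\le s^2+\gamma$. The next lemma, adapted from Matsui~\cite{matsui}, shows that one such inequality can express satisfiability.

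Let $\varphi$ be a CNF formula on $N$ variables with at most three literals per clause. Take nonnegative real variables $z_i$ for $i\in[N]$ and $Z_{ij}$ for $i<j$. Give the two literals of variable $i$ the values $z_i$ and $1-z_i$, and impose the constraints
\begin{equation}\label{eq:sat}
z_i\le1,\qquad Z_{ij}\ge z_i+z_j-1,\qquad\text{the literals of each clause sum to at least }1 .
\end{equation}
Define
\[
s=\sum_i9^{-i}z_i,\qquad w=\sum_i9^{-2i}z_i+2\sum_{i<j}9^{-i-j}Z_{ij},\qquad\gamma=9^{-2N-2}.
\]

\begin{lemma}\label{lem:matsui}
A satisfying assignment $z\in\{0,1\}^N$, with $Z_{ij}=z_iz_j$, satisfies (\ref{eq:sat}) and has $w=s^2$. If $\varphi$ is unsatisfiable, then every nonnegative $(z,Z)$ which violates each constraint in (\ref{eq:sat}) by at most $\gamma$ has $w>s^2+\gamma$.
\end{lemma}

\begin{proof}
The first statement is immediate. For the second, put $z'_i=\min(z_i,1)$ and $Z'_{ij}=Z_{ij}+\gamma$, and let $s'$ and $w'$ be the corresponding values of $s$ and $w$. Let $r_i=\min(z'_i,1-z'_i)$. Every clause has a literal of value greater than $1/4$ under $z$, and hence under $z'$. If every $r_i$ were at most $1/4$, rounding $z'$ would satisfy $\varphi$. So some $r_i$ exceeds $1/4$.

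We have $z'_i(1-z'_i)\ge r_i/2$. Since $Z'_{ij}\ge\max(0,z'_i+z'_j-1)$, we also have
\[
Z'_{ij}-z'_iz'_j\ \ge\ -\min\big(z'_iz'_j,\ (1-z'_i)(1-z'_j)\big)\ \ge\ -r_i .
\]
Using $\sum_{j>i}9^{-j}\le9^{-i}/8$, we obtain
\begin{align*}
w'-s'^2&=\sum_i9^{-2i}z'_i(1-z'_i)+2\sum_{i<j}9^{-i-j}(Z'_{ij}-z'_iz'_j)\\
&\ge\sum_i9^{-2i}r_i\Big(\frac12-\frac14\Big)>\frac{9^{-2N}}{16}>5\gamma .
\end{align*}
Finally, $w\ge w'-\gamma$. Also $0\le s\le s'+\gamma/8$ and $s'\le1/8$, so $s^2\le s'^2+\gamma$. The lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We reduce from 3SAT. By adding a fresh variable, we may assume that $\varphi$ contains the clause consisting of $z_1$ alone.

\emph{Removing large coefficients.} Each of the four quantities $s$, $\gamma s$, $\gamma w$ and $\gamma^2$ has the form $q=\sum_{l=1}^{R}9^{-l}q_l$, where $R=4N+4$ and each $q_l$ is an affine function of $(z,Z)$ with coefficients in $\{0,1,2\}$. For each of them, introduce new nonnegative variables $p_1,\dots,p_R$ and the equations
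\begin{equation}\label{eq:horner}
9p_l=q_l+p_{l+1}\quad(l\in[R]),\qquad\text{where }p_{R+1}=0 .
\end{equation}
We write $[q]$ for the variable $p_1$ which belongs to $q$. If the equations hold up to an error $\eta$, then $|[q]-q|\le\eta/8$.

List all the variables introduced so far as $\xi_1,\dots,\xi_M$. At a satisfying assignment, with (\ref{eq:horner}) solved exactly, all of them lie in $[0,N]$. Put $D=NM+1$.

\emph{The game.} There are two columns $(l,+)$ and $(l,-)$ for each $l\in\{0,1,\dots,M\}$. A strategy $\y$ determines the variables and two further quantities by
\[
\xi_l=D(\y_{l,+}+\y_{l,-}),\qquad t=\sum_{l=0}^M(\y_{l,+}-\y_{l,-}),\qquad b=[\gamma w]-[\gamma^2].
\]
Let $t_j\in\{-1,1\}$ and $b_j$ be the values of $t$ and $b$ at the pure strategy $j$. Let $\mathcal G$ be the following list of constraints, each written as $g\ge0$: the constraints (\ref{eq:sat}), both directions of every equation (\ref{eq:horner}), the constraint $[s]-t\ge0$, and the trivial constraint $0\ge0$. The rows of $A^0$ are given by
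\[
(A^0\y)_1=1+b,\qquad(A^0\y)_2=t-b,\qquad(A^0\y)_g=100g+[\gamma s]-1\quad(g\in\mathcal G).
\]
All entries are integers of magnitude $O(D)=O(N^3)$.

\emph{Satisfiable formulas give case (i).} Take the values $\xi_l$ given by a satisfying assignment, so that $1/9\le s\le1/8$ and $w=s^2$. Put $\xi_0=D-\sum_{l\ge1}\xi_l>0$ and
\[
\y_{l,\pm}=\frac{1\pm s}{2}\cdot\frac{\xi_l}{D}.
\]
Then $t=s$, all constraints in $\mathcal G$ hold, and $b=\gamma s^2-\gamma^2$. Define
\[
v=\gamma s-\gamma^2,\qquad\theta=tv-b=\gamma^2(1-s),
\]
and note that $0<\theta<2v<1$. Let
\[
A_{1j}=v+(b_j-t_jv+\theta),\qquad A_{2j}=v-(b_j-t_jv+\theta),
\]
and obtain every other entry of $A$ by adding $1-\gamma^2/2$ to that of $A^0$. The first two entries of column $j$ change by $(\theta-1,\ 2v-\theta-1)$ if $t_j=1$, and by $(2v+\theta-1,\ 1-\theta)$ if $t_j=-1$. Thus $\|A-A^0\|_\infty<1$.

We check the conditions of Lemma~\ref{lem:unique}. Every column is tight at $(\xs,v)$. By the choice of $\theta$, we have $(A\y)_1=(A\y)_2=v$, and every other row has payoff at least $\gamma s-\gamma^2/2>v$. The column $j=(0,-)$ is in the support of $\y$ and has $A_{1j}-v=v+\theta\ne0$, so it spans the one-dimensional space $H$. Hence $A$ implements $\xs$.

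\emph{Unsatisfiable formulas give case (ii).} Suppose that $\|A-A^0\|_\infty\le1$ and that $A$ implements $\xs$ at value $v$. Take $\y$ from Lemma~\ref{lem:unique}. A column with $t_j=1$ has $\ip{\xs}{A^0_j}=1$, so $v\ge0$.

Let $j$ be a tight column. If $t_j=1$, then $A_{1j}\ge b_j$ gives $A_{1j}-v\ge b_j-v$. If $t_j=-1$, then $A_{2j}\le-b_j$ gives $A_{1j}-v=v-A_{2j}\ge b_j+v$. In both cases $A_{1j}-v\ge b_j-t_jv$. Averaging over $\y$ and using $(A\y)_1=v$, we get
\begin{equation}\label{eq:product}
b\le tv .
\end{equation}

For each $g\in\mathcal G$, we have $100g+[\gamma s]\ge(A\y)_g>v$. Put $\eta=([\gamma s]-v)/100$. The trivial constraint shows that $\eta>0$, and every constraint satisfies $g>-\eta$. Consequently,
\begin{equation}\label{eq:vbound}
0\le v=[\gamma s]-100\eta\le\gamma s-99\eta .
\end{equation}
Since $s\le(1+\eta)/8$, this forces $\eta\le\gamma$, and then $v\le1$. The clause $z_1$ gives $s\ge(1-\gamma)/9\ge1/10$. We also have $t\le s+2\eta$ and $b\ge\gamma w-\gamma^2-\eta$. Combining these bounds with (\ref{eq:product}) and (\ref{eq:vbound}) yields
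\[
\gamma w-\gamma^2-\eta\ \le\ tv\ \le\ sv+2\eta\ \le\ \gamma s^2-99\eta s+2\eta\ \le\ \gamma s^2-7\eta .
\]
Thus $w\le s^2+\gamma$. As the constraints (\ref{eq:sat}) are violated by at most $\eta\le\gamma$, Lemma~\ref{lem:matsui} shows that $\varphi$ is satisfiable.

This proves the hardness of distinguishing (i) from (ii). Both arguments remain valid if every entry outside the first two rows is fixed at $A^0_{ij}+1$, which proves the last statement of the theorem.

\emph{Membership in NP.} Consider an arbitrary instance, and call $v$ \emph{achievable} if some $A$ with $L\le A\le U$ implements $\xs$ at value $v$. By Theorem~\ref{thm:value}, it suffices to show that if some value is achievable, then so is a rational of polynomial bit length. Breakpoints are such rationals. We may therefore suppose that an achievable value lies in an open interval $Q$ between consecutive breakpoints. On $Q$ the set $J=J(v)$ is constant, and $\ip{\xs}{L_j}<v<\ip{\xs}{U_j}$ for all $j\in J$.

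The achievable values in $Q$ form an open set. Indeed, we may assume that all columns in $J$ are tight. Moving them slightly towards $U$ or $L$ makes them tight at any nearby value, and Lemma~\ref{lem:robust}(ii) applies.

On $Q$, the linear system for (C2) has a fixed form, and its coefficients are affine in $v$. Each $V_j$ is spanned by a fixed list of vectors together with $(a_j(v)-v\one)_I$, where $a_j(v)$ is the point of $K_j$ on the segment from $L_j$ to $U_j$. This vector is also affine in $v$. The solvability of a system of linear equations and strict inequalities is determined by the signs of the minors of its augmented matrix, and ranks are also determined by minors. Hence achievability on $Q$ depends only on the signs of finitely many nonzero polynomials in $v$, each of polynomial degree and with coefficients of polynomial bit length.

Add to these the linear polynomials which vanish at the ends of $Q$. By openness, a whole interval between two consecutive roots is achievable. Its ends are distinct roots of a product of two of the polynomials, so the root separation bound~\cite{rump} shows that its length is at least $2^{-\mathrm{poly}}$. It therefore contains a rational of polynomial bit length.
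\end{proof}

In case (i) of the reduction, the satisfying assignment is written in the base-$9$ digits of $v+\gamma^2$. This explains why revealing the value can make the problem easy.

\section{Modifying a Ground Truth Matrix}\label{sec:cost}

We now let the designer change any entry, at a cost. She can then shift the value by adding a constant to the matrix, so a rough guess of the value is enough for a nearly optimal design in the maximum norm.

\begin{theorem}\label{thm:infty}
It is NP-hard to decide whether $\OPT_\infty<1$. On the other hand, for $\epsilon,\beta\in(0,1)$, a matrix $A$ which implements $\xs$ and satisfies
\[
\|A-A^0\|_\infty\le(1+\epsilon)\OPT_\infty+\beta
\]
can be found in time polynomial in the input size, $1/\epsilon$ and $\log(1/\beta)$.
\end{theorem}

\begin{proof}
The first statement follows from Theorem~\ref{thm:main}. For the second, let $v_0=\max_j\ip{\xs}{A^0_j}$ and $\epsilon'=\epsilon/3$. Given $\rho>0$, run the algorithm of Theorem~\ref{thm:value} with the intervals $A^0_{ij}\pm(1+\epsilon')\rho$ and each of the values $v_0+l\epsilon'\rho$, where $l$ is an integer with $|l|\le\lceil1/\epsilon'\rceil$.

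One of these runs succeeds whenever $\rho>\OPT_\infty$. To see this, take a matrix of cost at most $\rho$ which implements $\xs$. Its value is within $\rho$ of $v_0$, so adding a constant of magnitude at most $\epsilon'\rho$ to all entries moves the value onto the grid.

Try $\rho=\frac\beta2(1+\epsilon')^r$ for $r=0,1,\dots$, and return the first matrix found. Its cost is at most
\[
(1+\epsilon')\max\big(\beta/2,\ (1+\epsilon')\OPT_\infty\big)\le(1+\epsilon)\OPT_\infty+\beta .
\]
Since $m\ge k$, some matrix implements $\xs$, and so do all its positive multiples. Hence $\OPT_\infty\le\|A^0\|_\infty$, and the number of trials is polynomial.
\end{proof}

The two statements are compatible because the cost in case (i) of Theorem~\ref{thm:main} is exponentially close to $1$. By comparing norms, the same algorithm approximates $\OPT_p$ within a factor $(1+\epsilon)(nm)^{1/p}$, up to a small additive term. We next show that no constant factor is possible for finite $p$. The designer now pays for each column that she makes tight, and choosing these columns is hard. We use the following result.

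\begin{theorem}[Dinur and Safra~\cite{dinur}]\label{thm:ds}
For every $\epsilon>0$, given a formula of size $\Lambda$ built from AND and OR gates, it is NP-hard to approximate the least number of true variables in a satisfying assignment within a factor $2^{\log^{1-\epsilon}\Lambda}$.
\end{theorem}

\begin{theorem}\label{thm:lp}
For every fixed $p\in[1,\infty)$ and $\epsilon>0$, it is NP-hard to approximate $\OPT_p$ within a factor $2^{\log^{1-\epsilon}(nm)}$. This holds even when $\xs$ is pure and $A^0$ has polynomially bounded integer entries.
\end{theorem}

\begin{proof}
Take a formula as in Theorem~\ref{thm:ds}, with optimum $\mu\ge1$, and let $N$ be its total number of variables and gates. Create one column for each variable, one for each gate, and $N$ dummy columns. Row $1$ has entry $-1$ in the variable columns and $0$ elsewhere, and $\xs$ plays this row. Consider the following constraints, each written as $g\ge0$:
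\begin{itemize}
\item $\y_c-\y_u\ge0$ for every AND gate $u$ and every input $c$ of $u$;
\item $\sum_c\y_c-\y_u\ge0$ for every OR gate $u$, where $c$ ranges over the inputs of $u$;
\item $\y_o-1/N\ge0$ for the output gate $o$.
\end{itemize}
For each of them, add a row with payoff $4N^3g+1$. We claim that
\begin{equation}\label{eq:sandwich}
\tfrac12\mu^{1/p}\le\OPT_p\le\mu^{1/p}.
\end{equation}

For the upper bound, take an optimal assignment and raise the first entry of each true variable's column to $0$. Let $\y$ be uniform on the true variables and true gates. All the constraints hold, so Lemma~\ref{lem:unique} applies with $v=0$ and $H=\{0\}$.

For the lower bound, suppose that $A$ implements $\xs$ at value $v$ with cost less than $\frac12\mu^{1/p}$, and take $\y$ from Lemma~\ref{lem:unique}. We have $v>-1/2$, since otherwise the first entries of all $N\ge\mu$ dummy columns were lowered by at least $1/2$. Every variable column in the support of $\y$ is tight, so its first entry was raised by more than $1/2$. There are thus fewer than $\mu$ such variables, and the formula is false when exactly these are set to true.

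No entry changes by more than $N/2$. Hence every constraint satisfies $4N^3g+1+N/2>-1/2$, which gives $g>-\eta$ with $\eta=1/(2N^2)$. False variables have probability zero. By induction, a false gate has probability at most $\eta$ times the number of gates in its subformula. In particular, $\y_o\le(N-1)\eta<1/N-\eta$, contradicting the last constraint. This proves (\ref{eq:sandwich}). Since $nm$ is polynomial in $\Lambda$, the result follows from Theorem~\ref{thm:ds} applied with $\epsilon/2$.
\end{proof}

Finally, we relax the designer's goal. Call $A$ \emph{$\delta$-suitable} if every minimax strategy $\x$ of the row player satisfies $\|\x-\xs\|_2\le\delta$. Let $\OPT_p(\delta)$ be the infimum of $\|A-A^0\|_p$ over such matrices. Although the exact problem has an approximation scheme for $p=\infty$, it is hard even to tell whether the relaxed cost is zero.

\begin{theorem}\label{thm:delta}
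Fix an integer $c\ge2$, let $\xs$ be uniform, and let $\delta=n^{-c}$. Given a matrix $A^0$ of polynomially bounded integers, it is NP-hard to distinguish between the following cases:
\begin{itemize}
\item[(i)] arbitrarily small changes to one column of $A^0$ give matrices which implement a strategy within $\delta$ of $\xs$;
\item[(ii)] no $A$ with $\|A-A^0\|_\infty\le1/20$ is even $\frac1{2n}$-suitable.
\end{itemize}
Hence, unless $\mathrm{P}=\mathrm{NP}$, for any $p\in[1,\infty]$ and any factor $\alpha$, which may depend on the input, no polynomial-time algorithm always finds a $\delta$-suitable matrix of cost at most $\alpha\OPT_p(\delta)+1/20$.
\end{theorem}

\begin{proof}
We reduce from positive one-in-three satisfiability, which is NP-complete~\cite{schaefer}. We are given triples $S_1,\dots,S_M\subseteq[N]$, and ask for $z\in\{0,1\}^N$ with $\sum_{l\in S_i}z_l=1$ for all $i$. Put $n=N+M+1$ and $\lambda=\delta/(2n)$. Writing $h=\x-\xs$, define affine coordinates $u_1,\dots,u_{n-1}$ on the hyperplane $\sum_i\x_i=1$ by
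\begin{equation}\label{eq:coordinates}
h_l=\lambda u_l\quad(l\in[N]),\qquad
h_{N+i}=\frac1n\Big(\sum_{l\in S_i}u_l-1\Big)+\lambda u_{N+i}\quad(i\in[M]).
\end{equation}
The matrix $A^0$ has a zero column and, for each $l\in[n-1]$, two columns with payoffs $-u_l$ and $u_l-1$. Its entries are integers of magnitude $O(n^{2c+1})$. The point with $u_l=1/3$ for $l\le N$ and $u_l=0$ for $l>N$ lies in $\Delta_n$, so $A^0$ has value $0$.

Suppose that $z$ is a solution, and let $\bar\x$ be the point with coordinates $\bar u=(z,0)$. By (\ref{eq:coordinates}), $\|\bar\x-\xs\|_2\le2N\lambda\le\delta$, and in particular $\bar\x\in\Delta_n$. Put $\phi_l=u_l$ if $\bar u_l=0$ and $\phi_l=1-u_l$ if $\bar u_l=1$. Each $-\phi_l$ is a column of $A^0$. Replace the zero column by $\tau\sum_l\phi_l$, for any $\tau>0$. The largest column payoff at $\bar\x$ is then $0$. At any other point, either some $\phi_l$ is negative or $\sum_l\phi_l$ is positive, so some column has positive payoff. The new matrix implements $\bar\x$, which gives case (i).

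Now suppose that $\|A-A^0\|_\infty\le1/20$ and that $A$ is $\frac1{2n}$-suitable. Let $(\x,v)$ be an optimal vertex of the linear program (\ref{eq:lp}) for $A$. Then $|v|\le1/20$, and $\x$ is fully mixed because $\|h\|_2\le\frac1{2n}$. The feasible region of (\ref{eq:lp}) has dimension $n$, so at least $n$ columns of $A$ are tight.

At $\x$, the payoff of each tight column in the original matrix $A^0$ lies in $[-\frac1{10},\frac1{10}]$. The columns $-u_l$ and $u_l-1$ therefore cannot both be tight. There are only $n-1$ such pairs and one further column, so one column in every pair is tight. Thus every $u_l$ is within $1/10$ of $0$ or $1$. Round $u_1,\dots,u_N$ to $z\in\{0,1\}^N$. If $\sum_{l\in S_i}z_l\ne1$ for some $i$, then (\ref{eq:coordinates}) gives
\[
|h_{N+i}|\ge\frac{7}{10n}-\frac{11}{10}\lambda>\frac1{2n},
\]
a contradiction. So $z$ is a solution, and instances without one give case (ii).

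For the last statement, note that $\OPT_p(\delta)=0$ in case (i), whereas every $\delta$-suitable matrix has $\ell_p$ cost greater than $1/20$ in case (ii).
\end{proof}

\section{Conclusion}

We have shown that, unless $\mathrm{P}=\mathrm{NP}$, the efficient design step of Dinh, Bishop and Tran-Thanh extends neither to interval constraints on the payoffs nor to minimum-cost modification in an $\ell_p$ norm. Under interval constraints the boundary is sharp in two respects. Prescribing the value of the game turns an NP-complete problem into a polynomial one, and so does passing from two controllable rows to one. With costs, the maximum norm admits an approximation scheme for an exact target. This scheme cannot be extended to any finite $p$, or to targets given with a tolerance.

Some questions remain. For finite $p$ and an exact target, we have not determined the best approximation ratio between the bound of Theorem~\ref{thm:lp} and $O((nm)^{1/p})$. Our results also concern only designs which work by confining the learner's minimax strategies. It would be interesting to know the complexity of the design problem when the designer may guide a particular learning algorithm by other means.

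\end{document}
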